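# A Short Reduction from Quantified Markov Logic Networks to Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantified Markov Logic Networks (QMLNs) put weights on statistics such as *"the largest fraction of the population known by one person"*, in which maxima, minima and averages are nested. Gutiérrez-Basulto, Jung and Kuželka showed that maximum a posteriori and marginal inference in QMLNs reduce in polynomial time to the same tasks in ordinary Markov Logic Networks. We give a simpler proof. Once counts are written in unary, a classical quantifier can be swapped with the averages that follow it. Each swap needs one new predicate and one hard constraint, and a single translation serves both tasks.

## 1 Introduction

Markov Logic Networks (MLNs) (Richardson and Domingos 2006) score a possible world by counting the tuples that satisfy given first-order formulas. Gutiérrez-Basulto, Jung and Kuželka (2018), henceforth GJK, generalized them to *Quantified Markov Logic Networks*. In a QMLN, a statistical quantifier $\forall^*$ averages over the domain, $\exists$ maximizes, and $\forall$ minimizes. For example,

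$$\exists x\,\forall^* y:\mathsf{knows}(x,y)$$

measures the largest fraction of the population known by one person. The main theorem of GJK says that inference in QMLNs reduces in polynomial time to inference in MLNs.

A sentence whose statistical quantifiers all come first is already a normalized count, so the task is to move them to the front. Simply swapping the quantifiers in the example fails, because it replaces the size of the largest set of acquaintances by the size of the union of these sets. GJK therefore select a largest set and certify the choice with injections between the sets. For marginal inference they must then break all ties among selections and injections, so that every world is represented equally often.

Our starting point is that the simple swap is correct when the sets are *nested*. We make them nested by replacing each one with the initial segment of the same size in a linear order. A one-line recursion does this. Since the recursion has exactly one solution, there are no ties to break.

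**Objective and Contributions** We give a self-contained proof of the reductions of GJK (their Theorems 7 and 8), for arbitrary quantifier prefixes, arities and weights. We obtain (i) one translation for both reasoning tasks, with one hard constraint per eliminated quantifier in place of twelve, and (ii) a reduction of queries containing $\forall^*$, which GJK treat in outline, to a single first-order query. Unary counting is a standard technique, and Section 6 credits its sources. What is new, to our knowledge, is its use to swap quantifiers in this reduction.

**Outline of the Paper** Section 2 fixes the definitions. Section 3 contains two facts about finite sets, from which Section 4 derives the main theorem. Section 5 treats queries with statistical quantifiers. Sections 6 and 7 discuss earlier work and limitations.

## 2 Background and Notation

The definitions in this section are those of GJK.

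### 2.1 First-Order Logic (FOL)

We use function-free FOL with equality, as does the translation of GJK. A *domain* $\Delta$ is a finite nonempty set containing all constants, and we write $n=|\Delta|$. For a vocabulary $\sigma$, the set $\Omega(\sigma,\Delta)$ of *worlds* consists of all interpretations of the predicates in $\sigma$ over $\Delta$. A world $\omega'$ over a larger vocabulary is an *extension* of $\omega\in\Omega(\sigma,\Delta)$ if its restriction to $\sigma$ is $\omega$.

Boldface letters denote tuples. If $\varphi$ has exactly $m$ free variables, then $N(\varphi,\omega)$ is the number of $\mathbf a\in\Delta^m$ with $\omega\models\varphi(\mathbf a)$.

### 2.2 Markov Logic Networks (MLNs)

An MLN $\Phi$ consists of finitely many pairs $(\varphi,w)$ of a FOL formula and a weight in $\mathbb R\cup\{+\infty\}$. The pairs of finite weight form the set $\Phi_S$ of *soft constraints*. The universal closures of the formulas of weight $+\infty$ form the set $\Phi_H$ of *hard constraints*. The *score* of a world $\omega$ is

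$$\mathbb 1(\omega\models\Phi_H)\cdot\exp\Big(\sum_{(\varphi,w)\in\Phi_S}w\cdot N(\varphi,\omega)\Big).$$

Its probability $p_{\Phi,\Delta}(\omega)$ is its score divided by the sum of all scores.

### 2.3 Quantified Markov Logic Networks (QMLNs)

A *quantified sentence* has the form $\alpha=\mathsf q_1x_1\dots\mathsf q_kx_k:\varphi$, where $\mathsf q_i\in\{\exists,\forall,\forall^*\}$ and the FOL formula $\varphi$, called the *matrix*, has exactly the free variables $x_1,\dots,x_k$. If $\alpha$ contains no $\forall^*$, its *statistic* is $Q_\omega(\alpha)=\mathbb 1(\omega\models\alpha)$. Otherwise the statistic is defined by recursion on the prefix:

$$
\begin{aligned}
Q_\omega(\exists x:\beta(x))&=\max_{a\in\Delta}Q_\omega(\beta(a)),\\
Q_\omega(\forall x:\beta(x))&=\min_{a\in\Delta}Q_\omega(\beta(a)),\\
Q_\omega(\forall^* x:\beta(x))&=\frac1n\sum_{a\in\Delta}Q_\omega(\beta(a)).
\end{aligned}
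$$

We regard classical quantifiers that have no $\forall^*$ to their right as part of the matrix.

A QMLN $\Phi$ consists of finitely many pairs $(\alpha,w)$ of a quantified sentence and a weight in $\mathbb R\cup\{\pm\infty\}$. Again $\Phi_S$ is the set of pairs of finite weight. Each remaining pair contributes a FOL sentence to $\Phi_H$:

- for weight $+\infty$, replace every $\forall^*$ by $\forall$;
- for weight $-\infty$, first negate the matrix and interchange $\exists$ and $\forall$ in the prefix, and then replace every $\forall^*$ by $\forall$.

Scores and probabilities are defined as for MLNs, with $Q_\omega(\alpha)$ in place of $N(\varphi,\omega)$. Whenever we speak of probabilities, we assume that $\Phi_H$ has a model over $\Delta$.

**Reasoning Problems** The input consists of an MLN or QMLN $\Phi$ and a domain $\Delta$.

- *Maximum a posteriori inference (MAP):* find a world of maximum probability.
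- *Marginal inference (MARG):* given also a FOL sentence $\chi$, compute $Pr_{\Phi,\Delta}(\chi)=\sum_{\omega\models\chi}p_{\Phi,\Delta}(\omega)$.

For statements about running time, finite weights are rationals written in binary. All other statements hold for real weights.

## 3 Initial Observations

Write $[r]=\{0,\dots,r-1\}$, so that $[0]=\emptyset$. These sets are nested. Hence, for any finite nonempty family of natural numbers $r_b$,

$$\bigcup_b\,[r_b]=[\max_b r_b],\qquad \bigcap_b\,[r_b]=[\min_b r_b].\tag{1}$$

To pass from a set $S$ to the segment $[\,|S|\,]$, we repeatedly delete its least element and record the times at which something is left.

**Lemma 1.** *Let $S\subseteq[M]$. Exactly one sequence $R_0,\dots,R_{M-1}$ of subsets of $[M]$ satisfies, for all $t,u\in[M]$,*

$$u\in R_t\iff u\in S\ \wedge\ \forall s<t\ \,\exists v<u:\ v\in R_s.\tag{2}$$

*For this sequence, $\{t\mid R_t\neq\emptyset\}=[\,|S|\,]$.*

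*Proof.* Condition (2) defines $R_t$ from the earlier sets, so there is exactly one solution. Let $u_0<u_1<\cdots$ list the elements of $S$. We show by induction on $t$ that $R_t=\{u_i\mid i\ge t\}$. For $s<t$, the induction hypothesis says that $R_s$ has an element below $u_i$ iff $s<i$. This holds for all $s<t$ iff $i\geq t$, which completes the induction. Thus $R_t\ne\emptyset$ iff $t<|S|$. ∎

## 4 A Translation for MAP and Marginal Inference

Let $\Phi$ be a QMLN over $\sigma$. We construct an MLN $\Phi'$ over a vocabulary $\sigma'\supseteq\sigma$.

**Overview** The translation has three stages.

1. Keep the sentences of $\Phi_H$ as hard constraints. Add a fresh binary predicate $<$ and a hard constraint making it a strict linear order:
$$\forall x,y,z:\ \neg(x<x)\wedge(x<y\wedge y<z\Rightarrow x<z)\wedge(x<y\vee x=y\vee y<x).$$

2. While the prefix of some soft constraint contains a classical quantifier, apply the elimination step below.

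3. Every soft constraint now has the form $(\forall^*z_1\dots\forall^*z_m:\theta,\ w)$ with $m\ge0$. Replace it by the MLN constraint $(\theta,\ w/n^m)$. If a formula arises more than once, add up its weights.

For tuples of equal length $m\geq2$, we write $\mathbf u<\mathbf v$ for the lexicographic comparison

$$u_1<v_1\vee\big(u_1=v_1\wedge(u_2,\dots,u_m)<(v_2,\dots,v_m)\big).$$

This abbreviates a FOL formula with $O(m)$ symbols. In a world where $<$ is a linear order, we identify each tuple with its lexicographic position, and thereby $\Delta^m$ with $[n^m]$.

**Eliminating $\mathsf q y$** Let $(\alpha,w)$ be a soft constraint, and let $\mathsf qy$ be the last classical quantifier in its prefix. Then

$$\alpha=\pi\ \mathsf qy\ \forall^*\mathbf u:\psi(\mathbf x,y,\mathbf u),$$

where $\pi$ is a possibly empty prefix binding $\mathbf x$, and $\forall^*\mathbf u$ is a block of $m\ge1$ statistical quantifiers. Take a fresh predicate $R$ and fresh $m$-tuples of variables $\mathbf s,\mathbf t,\mathbf v$. Add recursion (2) as a hard constraint, with the usual reading of bounded quantifiers:

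$$
\forall\mathbf x,y,\mathbf t,\mathbf u:\quad R(\mathbf x,y,\mathbf t,\mathbf u)\Leftrightarrow\Big(\psi(\mathbf x,y,\mathbf u)\wedge\forall\mathbf s<\mathbf t\ \,\exists\mathbf v<\mathbf u:R(\mathbf x,y,\mathbf s,\mathbf v)\Big).\tag{3}
$$

Then replace $(\alpha,w)$ by $(\alpha',w)$, where

$$\alpha'=\pi\ \forall^*\mathbf t:\big(\mathsf qy\ \exists\mathbf u:R(\mathbf x,y,\mathbf t,\mathbf u)\big).$$

The quantifier $\mathsf qy$ has moved from the prefix into the matrix.

**Example 1.** The sentence $\exists y\,\forall^*u:\mathsf{knows}(y,u)$ becomes $\forall^*t:(\exists y\,\exists u:R(y,t,u))$. Consider the following world on the domain $0<1<2$, where $R_t=\{u\mid R(y,t,u)\}$.

| $y$ | known by $y$ | $R_0,\ R_1,\ R_2$ | $\{t : R_t\ne\emptyset\}$ |
|---|---|---|---|
| $0$ | $\{2\}$ | $\{2\},\ \emptyset,\ \emptyset$ | $\{0\}$ |
| $1$ | $\{0,1\}$ | $\{0,1\},\ \{1\},\ \emptyset$ | $\{0,1\}$ |
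| $2$ | $\emptyset$ | $\emptyset,\ \emptyset,\ \emptyset$ | $\emptyset$ |

The original statistic is $2/3$. Swapping the quantifiers directly would take the union of the second column and give $1$. The new sentence takes the union of the last column and gives $2/3$. △

**Correctness** We first examine a single step.

**Lemma 2.** *Let $\omega$ be a world over the vocabulary in use before the step, in which $<$ is a linear order. Exactly one extension $\omega'$ of $\omega$ by $R$ satisfies (3), and for this extension $Q_{\omega'}(\alpha')=Q_\omega(\alpha)$.*

*Proof.* For values $\mathbf a,b$ of $\mathbf x,y$, let

$$S_{\mathbf a,b}=\{\mathbf u\in\Delta^m\mid\omega\models\psi(\mathbf a,b,\mathbf u)\}.$$

The instance of (3) at $\mathbf a,b$ involves $R$ only through the atoms $R(\mathbf a,b,\cdot,\cdot)$. It is exactly condition (2) for $S=S_{\mathbf a,b}$ and $M=n^m$. By Lemma 1, the extension $\omega'$ exists and is unique, and

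$$\{\mathbf t\mid\omega'\models\exists\mathbf u:R(\mathbf a,b,\mathbf t,\mathbf u)\}=[\,|S_{\mathbf a,b}|\,].$$

Quantifying over $y$ takes the union of these segments over $b$ if $\mathsf q=\exists$, and their intersection if $\mathsf q=\forall$. By (1), the result has $\max_b|S_{\mathbf a,b}|$ or $\min_b|S_{\mathbf a,b}|$ elements, respectively. Dividing by $n^m$ gives

$$Q_{\omega'}\big(\forall^*\mathbf t:\mathsf qy\,\exists\mathbf u:R(\mathbf a,y,\mathbf t,\mathbf u)\big)=Q_\omega\big(\mathsf qy\,\forall^*\mathbf u:\psi(\mathbf a,y,\mathbf u)\big).$$

This holds for every $\mathbf a$, and the prefix $\pi$ applies the same maxima, minima and averages to both sides. ∎

Call a world over $\sigma'$ *admissible* if it satisfies the order axiom and all the constraints (3). Every other world has probability zero under $\Phi'$. We can now state the main theorem.

**Theorem 3.** *The MLN $\Phi'$ is computable in polynomial time from $\Phi$ and $\Delta$, and only its weights depend on $\Delta$. Every $\omega\in\Omega(\sigma,\Delta)$ has exactly $n!$ admissible extensions $\omega'$, and each of them satisfies*

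$$p_{\Phi',\Delta}(\omega')=\frac1{n!}\,p_{\Phi,\Delta}(\omega).\tag{4}$$

*Consequently:*

- *(MAP) The most probable worlds of $\Phi'$ are exactly the admissible extensions of the most probable worlds of $\Phi$.*
- *(MARG) $Pr_{\Phi',\Delta}(\chi)=Pr_{\Phi,\Delta}(\chi)$ for every FOL sentence $\chi$ over $\sigma$.*

*Proof.* To extend $\omega$ admissibly, we choose one of the $n!$ linear orders and then interpret the predicates $R$ in the order of their introduction. By Lemma 2, each has exactly one possible interpretation. This gives $n!$ admissible extensions. Let $\omega'$ be one of them.

By Lemma 2, each step preserves the statistic of the sentence it rewrites. The other soft constraints do not mention the new predicate, so their statistics are also unchanged. Hence, if $(\alpha,w)\in\Phi_S$ ends up as $(\theta,w/n^m)$, then

$$Q_\omega(\alpha)=Q_{\omega'}(\forall^*z_1\dots\forall^*z_m:\theta)=N(\theta,\omega')/n^m.\tag{5}$$

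Moreover, $\omega$ and $\omega'$ agree on all FOL sentences over $\sigma$, including those in $\Phi_H$. So the score of $\omega'$ under $\Phi'$ equals the score of $\omega$ under $\Phi$. The sum of all scores is therefore multiplied by $n!$, which proves (4). Maximizing (4) gives the claim for MAP. Summing it over the admissible extensions of the models of $\chi$ gives the claim for MARG.

For the running time, consider a soft constraint with matrix $\varphi$ and a prefix of length $k$. It undergoes at most $k$ steps. Each step moves the current matrix into a hard constraint, which is never rewritten, and writes $O(k)$ further symbols. The result has $O(|\varphi|+k^2)$ symbols. The domain enters only in Stage 3, through the integers $n^m$ with $m\le k$, which have polynomially many bits. ∎

## 5 A Translation for Marginal Queries

GJK also consider the *marginal query problem*: given a quantified sentence $\alpha$, compute

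$$Q_{\Phi,\Delta}[\alpha]=\sum_\omega p_{\Phi,\Delta}(\omega)\,Q_\omega(\alpha).$$

If $\alpha$ contains no $\forall^*$, this is MARG. Otherwise, add $(\alpha,0)$ to $\Phi$, which does not change the distribution, and translate the result into $\Phi'$. This turns $\alpha$ into a formula $\theta(\mathbf z)$ with $m\ge1$ free variables that satisfies (5).

We now let the network draw a uniformly random tuple. Obtain $\Phi''$ from $\Phi'$ by adding a fresh $m$-ary predicate $P$ and the hard constraint

$$\exists\mathbf u\,\forall\mathbf z:\ P(\mathbf z)\Leftrightarrow\mathbf z=\mathbf u.$$

Each admissible world $\omega'$ splits into $n^m$ equally probable worlds, one for each choice of the tuple in $P$. Exactly $N(\theta,\omega')$ of them satisfy $\chi_\alpha=\exists\mathbf z:P(\mathbf z)\wedge\theta(\mathbf z)$. By Theorem 3 and (5),

$$Pr_{\Phi'',\Delta}(\chi_\alpha)=\sum_{\omega'\text{ admissible}}p_{\Phi',\Delta}(\omega')\,\frac{N(\theta,\omega')}{n^m}=\sum_\omega p_{\Phi,\Delta}(\omega)\,Q_\omega(\alpha).$$

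We have proved the following.

**Theorem 4.** *From a QMLN $\Phi$, a domain $\Delta$ and a quantified sentence $\alpha$, one can compute in polynomial time an MLN $\Phi''$ and a FOL sentence $\chi_\alpha$ such that $Q_{\Phi,\Delta}[\alpha]=Pr_{\Phi'',\Delta}(\chi_\alpha)$.*

## 6 Related Work

The only earlier proof of the reduction that we know of is that of GJK. We take three things from it: eliminating one classical quantifier at a time, ordering tuples lexicographically by an auxiliary linear order, and cancelling the resulting factor $n!$.

The difference lies in the elimination step. GJK first reduce $\forall$ to $\exists$ by negation. They then introduce three predicates: *leq* ranks the values of the quantified variable, *fn* supplies injections that justify the ranking, and *max* selects the top value. Apart from the axioms for the auxiliary order, this takes eight hard constraints per step for MAP, and four more for MARG to make the predicates unique. Constraint (3) replaces all twelve, and it treats $\exists$ and $\forall$ alike. For marginal queries, GJK sum over classes of groundings obtained by preemptive shattering, where Theorem 4 uses one query.

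Uniqueness is the delicate point in their construction. As we read the constraints in the arXiv version, *fn* remains undetermined on pairs where *leq* fails. For the sentence of Example 1 and $n=2$, the empty world then has two extensions satisfying the constraints, while the complete world has eight. Requiring that *fn* hold only where *leq* does repairs this. In our proof, uniqueness follows from the recursive form of (3).

The counting device comes from propositional encodings of cardinality constraints. Bailleux and Boufkhad (2003) represent counts in unary, and Eén and Sörensson (2006) compute such counts with sorting networks. Recursion (2) is a variant of the sequential counter of Sinz (2005), since $u\in R_t$ says that $u$ belongs to $S$ and has at least $t$ predecessors in $S$. Identity (1) is the folklore fact that maximum and minimum act on unary numbers as bitwise disjunction and conjunction. Van Bremen and Kuželka (2020) use a uniquely determined unary encoding, after grounding, for weighted first-order model counting.

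Treating tuples over an ordered domain as numbers is standard in descriptive complexity (Immerman 1999). So is describing a computation by auxiliary relations that a first-order sentence determines uniquely (Kolaitis 1990; see also Saluja, Subrahmanyam and Thakur 1995). Constraint (3) is a small explicit instance of this idea. Our proof uses none of these general theorems.

## 7 Discussion and Future Work

The reduction from QMLNs to MLNs rests on two facts. A first-order recursion turns a set into the initial segment of the same size, and on initial segments $\exists$ and $\forall$ compute maxima and minima of sizes.

Like the translation of GJK, ours increases arities and the number of variables. Example 1 needs a ternary predicate, where theirs needs a quaternary one. The polynomial-time model counting algorithms for two-variable logic with counting quantifiers (Kuželka 2021) and a linear order (Tóth and Kuželka 2023) therefore do not apply directly. Our proof does not settle the question of GJK whether inference in two-variable QMLNs takes time polynomial in the domain size.
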